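# Optimal Regret Against the Lasserre Hierarchy in Online Local Learning

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A learner who labels only a few items at a time never has to commit to a labeling of all of them. It can work with a semidefinite relaxation of the set of labelings, and this is how the standard efficient algorithms for local prediction operate. The relaxation has a statistical price, because it contains spurious solutions that fit noise. Each further round of the Lasserre hierarchy removes some of them. How much regret remains after $R$ rounds?

Christiano (2014b, Theorem 1) showed that with $n$ items, $r$ of them queried at a time, regret $O(\sqrt{n^{r/2-\varepsilon}T})$ is impossible against any constant number of rounds. We strengthen this lower bound by a polynomial factor in the number of labels, and extend it to every level of the hierarchy. We then match it up to a constant factor whenever $r$ is even or there are at least $n/R$ labels.

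## 2. Problem statement

There is a set $\mathcal U$ of $n$ items and a set $\mathcal L$ of $k\ge2$ labels. A *payoff* is a function $\mathcal L^{\mathcal U}\to[-1,1]$ that depends only on a set of $r\ge 2$ items, its *scope*. At each time $t=1,\dots,T$:

- An adversary announces a scope $X^t$.
- The learner picks a distribution $q^t$ over labelings of $X^t$.
- The adversary picks a payoff $p^t$ with scope $X^t$, and the learner earns its mean $q^t(p^t)$.

A function has *degree* at most $d$ if it is a sum of functions of at most $d$ items each. A linear functional $\mu$ on functions of degree at most $2R$ is *positive at level $R$* if $\mu(f^2)\ge0$ whenever $\deg f\le R$. The Lasserre relaxation $\mathcal A_R$ is the compact convex set of such functionals with $\mu(1)=1$. Their marginals on at most $R$ items are probability distributions. Let $\mathrm{Regret}_R(T)$ be the minimax value of
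$$\max_{\mu\in\mathcal A_R}\sum_{t=1}^T\mu(p^t)-\sum_{t=1}^Tq^t(p^t),$$
and put
$$D(R)=\frac{n^r}{R^{r-1}}\log\left(1+\Big(\frac{kR}{n}\Big)^{r/2}\right).$$
Throughout, $c$ and $C$ are positive constants that depend only on $r$ and may change from line to line.

**Theorem 1** *For all $2\le r\le R\le n$, $k\ge2$ and $T\ge1$,*
$$\mathrm{Regret}_R(T)\ge c\min\{T,\sqrt{D(R)T}\}.$$
*If $r$ is even or $k\ge n/R$, then also*
$$\mathrm{Regret}_R(T)\le C\min\{T,\sqrt{D(R)T}\}.$$
*In the remaining case, $\mathrm{Regret}_R(T)\le C\,(n/(kR))^{1/4}\sqrt{D(R)T}$.*

For $T\ge D(R)$ there are two regimes:

- If $k\le n/R$, the regret is $\Omega\big(\sqrt{(nk)^{r/2}R^{1-r/2}\,T}\big)$. This is tight for even $r$. At constant $R$ it replaces $n^{r/2-\varepsilon}$ by $(nk)^{r/2}$.
- If $k\ge n/R$, the regret is $\Theta\big(\sqrt{n^rR^{1-r}\log(2kR/n)\,T}\big)$ for every $r$. At $R=n$ this is the rate $\sqrt{n\log(k)T}$ for true labelings.

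We do not close the gap for odd $r$ with $k<n/R$. The theorem concerns arbitrary strategies, and we make no claim about running time.

## 3. Existing work and semidefinite programming

For $r=2$, Hazan et al. (2012) and Christiano (2014a) gave semidefinite learners. Awasthi et al. (2015) obtained regret $O(\sqrt{nkT})$ and asked which regularizers could exploit higher levels. By Theorem 1, the regret against $\mathcal A_R$ for $r=2$ keeps this order until $R$ reaches about $n/k$, and then falls.

Christiano's lower bound rests on the XOR instances of Schoenebeck (2008), whose construction goes back to Grigoriev (2001). Kothari et al. (2017) found the trade-off between clauses and rounds up to logarithms. For $r\ge 3$, Zhu et al. (2026) removed the logarithm, which essentially gives our lower bound when $k$ is bounded. Kocurek and Manohar (2025) treated equations over a field of size $k$, reaching about $n(nk/R)^{r/2-1}$ clauses. Our clauses fix one bit each, and for $k\le n/R$ we can afford about $k$ times as many. Lemma 3 uses two ideas that appear in Zhu et al.: earlier lines of a derivation supply balanced cuts, and it suffices to control unions of three lines.

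Schmidhuber and Hastings (2026) and Zhu et al. (2026) refute random Boolean XOR with no logarithmic loss. Hsieh et al. (2023) allow arbitrary fixed scopes and lose a logarithm. A regret bound must also handle scopes and payoffs chosen adaptively, over any number of labels.

Our upper bound is built from the regularizer $\operatorname{tr}M^{1/2}$ [Allen-Zhu et al. (2015)], polynomial reweighting [Barak et al. (2017)], and the relation between martingales and uniform convexity [Pisier (1975)]. The new step is to chain many levels together, so that the concavity of each pays for the error at the level below. This can be read as a robust dimension count for low-degree polynomials. The polynomial method also removes a logarithm in the hypergraph Moore bound of Bandeira et al. (2026). For many labels we condition on random items, as in Barak et al. (2011).

## 4. Appendix

Since $\log(1+x)/x$ decreases, $D(s)$ is nonincreasing for real $s>0$. In particular $D(R)\ge D(n)\ge n\log k$. Also $D(\lambda s)\ge\lambda^{1-r}D(s)$ for $\lambda\ge1$.

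### 4.1. Lower bounds for the Lasserre hierarchy

Let $d=\lfloor\log_2k\rfloor$, and identify $2^d$ of the labels with $\mathbb F_2^d$. The *weight* of a vector in $(\mathbb F_2^d)^{\mathcal U}$ is the number of items at which it is nonzero. A *clause* is a vector of weight $r$. For a subset $J$ of an indexed family of clauses, define:

- $\partial J$, the sum of its clauses;
- $J(i)$, the set of its clauses that are nonzero at item $i$;
- $G(J)$, the graph on $\{i:J(i)\ne\emptyset\}$ that joins items sharing a clause;
- $e_i(J)$, the dimension of the space of subsets of $J(i)$ whose $i$-th coordinates sum to zero.

Let $b(J)$ and $z(J)$ count the vertices of $G(J)$ with $e_i=0$ and $e_i\ge2$ respectively.

**Lemma 2** *There is a family of $m\ge cD(R)$ clauses in which $z(J)<b(J)$ for every nonempty $J$ such that $G(J)$ has treewidth at most $56R$.*

**Proof** Let $W=56R+1$ and $m=\lfloor c_0D(W)\rfloor$, with $c_0$ chosen below. If $m=0$, use a single clause. Otherwise draw $m$ independent uniform clauses. We bound the expected number of violating sets $J$ whose graph has $v$ vertices. Put $s=\min\{v,W\}$ and $y=ks/n$.

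Such a graph has a rooted tree decomposition with bags of size at most $s$ and at most two children per node. Assign each vertex to its highest bag, and repeatedly cut off a minimal subtree to which at least $s$ vertices are assigned. The bags of each piece contain at most $3s$ vertices in total: those of its top bag, and fewer than $s$ more below each child. Contracting the pieces gives a decomposition with at most $2v/s$ bags, each of size at most $3s$.

There are at most $(Cn/s)^v$ such decompositions on $v$ items. The tree, the subset that each bag inherits from its parent, and the numbers $v_j$ of new items in the bags account for $C^v$ choices. The new items account for
$$\prod_j\binom n{v_j}\le\prod_j(n/s)^{v_j}e^s\le(e^2n/s)^v.$$

Now condition on the supports of the clauses. If $z(J)\ge b(J)$, there are $j_i\in\{0,1,2\}$ with $j_i\le e_i$ and $\sum_ij_i=v$. Since $|J(i)|\ge e_i+1$, this forces $r|J|\ge2v$. Any $j$ linearly independent subsets of $J(i)$ all sum to zero at $i$ with probability at most $(2^d-1)^{-j}\le(4/k)^j$, and different items are independent. So for every $\xi\ge1$,
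$$\Pr[z(J)\ge b(J)]\le3^v4^{r|J|}(4/k)^v\,\mathbf 1[r|J|\ge 2v]\le\Big(\frac{12}{k\xi^2}\Big)^v(4\xi)^{r|J|}.$$

For a fixed decomposition, a random support lies inside some bag with probability $\pi\le(2v/s)(3s/n)^r$. The sum of $(4\xi)^{r|J|}$ over sets $J$ of such clauses has expectation $(1+\pi(4\xi)^r)^m$. Take $\xi^2=K\max\{1,1/y\}$ and use $m\le c_0D(s)$. The expected number of violations is then at most
$$\left[\frac{C}{K\max\{1,y\}}\exp\Big(Cc_0K^{r/2}\max\{1,y^{-r/2}\}\log(1+y^{r/2})\Big)\right]^v.$$
Choose $K=4eC$, and then $c_0$ so small that the exponential is at most $e\max\{1,y\}$ for all $y>0$. The bound becomes $4^{-v}$, and $\sum_{v\ge1}4^{-v}<1$. ■

Write $\chi_a(x)=(-1)^{\sum_i\langle a_i,x_i\rangle}$.

**Lemma 3** *For these clauses $a^1,\dots,a^m$ and any signs $\zeta_1,\dots,\zeta_m$, some $\mu\in\mathcal A_R$ that uses only labels in $\mathbb F_2^d$ has $\mu(\chi_{a^j})=\zeta_j$ for all $j$.*

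**Proof** Start a list with $\emptyset$ and the singletons. As long as possible, append a new set $J$ that is the symmetric difference of two listed sets and for which $\partial J$ has weight at most $2R$.

Call $i$ a *conflict* of $J,J'$ if $J(i)$ and $J'(i)$ are nonempty and different. We show by induction that any two listed sets have at most $8R$ conflicts, and that the graph of each has treewidth at most $32R$. This is clear for the initial sets. Let $J=J_1\triangle J_2$ be the next set.

*Conflicts.* Let $J_3$ be any earlier set. Delete from $G(J_1\cup J_2\cup J_3)$ the at most $24R$ conflicts among these three sets. If a remaining item is a vertex of $G(J_j)$, then all its clauses in the union lie in $J_j$. Hence each remaining component is a subgraph of one $G(J_j)$. The union therefore has treewidth at most $56R$, and Lemma 2 applies to its subset $J\cup J_3$.

Consider a vertex of $G(J\cup J_3)$ outside the supports of $\partial J$ and $\partial J_3$. It has $e_i\ge1$, and it has $e_i\ge2$ if it is a conflict. So $b\le4R$, and there are at most $4R+z<8R$ conflicts.

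*Treewidth.* Let $Y$ be a set of more than $8R$ vertices of $G(J)$. Choose a clause of $J(i)$ for each $i\in Y$, and let $\omega(J')$ count the $i\in Y$ whose chosen clause lies in $J'$. Then $\omega$ is subadditive under symmetric difference, is at most $r$ on singletons, and has $\omega(J)=|Y|$. So the first listed $J_3$ with $\omega(J_3)>|Y|/3$ has $\omega(J_3)\le2|Y|/3$.

Delete from $G(J)$ the conflicts of $J,J_3$. Each remaining vertex has either $J(i)\subseteq J_3$ or $J(i)\cap J_3=\emptyset$, and no edge joins the two kinds. Thus we have deleted at most $8R$ vertices, and every component contains at most $2|Y|/3$ vertices of $Y$.

Such separators, of size at most $s$, imply treewidth at most $4s$ [Robertson and Seymour (1995)]. To see this, pad the current boundary $Y$ to size $3s+1$ and take its separator $Z$. Make $Y\cup Z$ a bag, and for each component $H$ recurse on $H\cup Z$ with boundary $(Y\cap H)\cup Z$, which has size at most $3s$. This completes the induction.

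If $\partial J=0$ then $b(J)=0$, so by Lemma 2 the only such listed set is $\emptyset$. Hence $\partial$ is injective on the list. Set $\mu(\chi_{\partial J})=\prod_{j\in J}\zeta_j$ for listed $J$, and $\mu(\chi_a)=0$ for all other $a$ of weight at most $2R$.

On vectors of weight at most $R$, the relation $\mu(\chi_{a+a'})\ne0$ is an equivalence. Within the class of $a_0$ we have $\mu(\chi_a\chi_{a'})=\mu(\chi_{a+a_0})\mu(\chi_{a'+a_0})$. So the moment matrix is a direct sum of positive semidefinite blocks of rank one. ■

**Proof of the lower bound in Theorem 1** Let $m'=\min\{m,T\}$. The adversary presents each of $m'$ clauses $\lfloor T/m'\rfloor$ times, with payoff $\pm\chi_{a^j}$ and a fresh uniform sign each time. The payoff is zero on other labels and at leftover times. Every learner earns $0$ in expectation. By Lemma 3, some $\mu\in\mathcal A_R$ agrees with the majority sign of every clause. By Khintchine's inequality, its expected payoff is at least $m'\sqrt{\lfloor T/m'\rfloor/2}\ge\sqrt{m'T}/2$. ■

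### 4.2. Regret and martingales

Let $\mathrm{val}_R(F)=\max_{\mu\in\mathcal A_R}\mu(F)$ and $\|F\|_R=\max_{\mu\in\mathcal A_R}|\mu(F)|$. Both are nonincreasing in $R$, and payoffs have $\|p\|_R\le1$ for $R\ge r$. Write $g\mu$ for the functional $f\mapsto\mu(gf)$. If $\mu\in\mathcal A_{R+j}$ and $\deg f\le j$, then $f^2\mu$ is positive at level $R$, so
$$\mu(f^2F)\le\mathrm{val}_R(F)\,\mu(f^2).\tag{1}$$

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. Let $p_t$ be payoffs that are *predictable*, meaning determined by the signs before time $t$. Put
$$F_t=\sum_{s\le t}\epsilon_sp_s,\qquad\rho_R(T)=\sup_{(p_t)}\mathbb E\,\mathrm{val}_R(F_T)\le T.$$
Minimax regret against a class is at most twice its sequential Rademacher complexity [Rakhlin et al. (2015)]. Applied to a learner who picks an element of $\mathcal A_R$ and plays its marginal, this says
$$\mathrm{Regret}_R(T)\le2\rho_R(T).$$
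It remains to bound $\rho_R(T)$.

**Lemma 4** *Let $(p_t)$ be a finite predictable sequence with at most $T$ nonzero terms, and let $F=\sum_t\epsilon_tp_t$.*

*(a) If the $p_t$ are payoffs, there are predictable $\delta_t$ with $|\delta_t|\le\mathbf 1[p_t\ne0]$ such that $\mathrm{val}_R(F_t)\le\rho_R(T)+\sum_{s\le t}\epsilon_s\delta_s$ for all $t$.*

*(b) If the $p_t$ become payoffs whenever the labels of a fixed set $S$ are specified, then $\mathbb E\,\mathrm{val}_{R+|S|}(F)\le\rho_R(T)+\sqrt{2T|S|\log k}$.*

*Both statements also hold within any class of payoffs containing $0$, with $\rho$ defined for that class.*

**Proof** Let $B_j(G)=\sup\mathbb E\,\mathrm{val}_R(G+F'_j)$, over all sums $F'_j$ of $j$ fresh signs times predictable payoffs. Then $B_j\ge\mathrm{val}_R$, $B_T(0)=\rho_R(T)$, and $B_j$ is 1-Lipschitz in $\|\cdot\|_R$. The two numbers $B_{j-1}(G\pm p)$ have average at most $B_j(G)$. Hence $B_{j-1}(G+\epsilon p)\le B_j(G)+\epsilon\delta$, where $\delta\in[-1,1]$ is half their difference. Applying this at each nonzero term gives (a).

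For (b), let $F^\sigma$ be $F$ with the labels of $S$ fixed to $\sigma$. By (1) with $f=\mathbf 1_\sigma$, we have $\mathrm{val}_{R+|S|}(F)\le\max_\sigma\mathrm{val}_R(F^\sigma)$. By (a), this exceeds $\rho_R(T)$ by at most the maximum of $k^{|S|}$ centered subgaussian variables with variance proxy $T$. ■

We will also use the following standard argument. Let $\mu^*$ attain $\mathrm{val}_R(F_T)$, and write $\mu_t=\mathbb E[\mu^*\mid\epsilon_{\le t}]=\mu_{t-1}+\epsilon_t\Delta_t$. For a concave function $\Phi$, its *gap* at $\nu\pm\Delta$ is
$$\operatorname{gap}\Phi=\Phi(\nu)-\tfrac12\Phi(\nu+\Delta)-\tfrac12\Phi(\nu-\Delta).$$
Let $\operatorname{gap}_t\Phi$ be the gap at $\mu_{t-1}\pm\Delta_t$. These gaps telescope in expectation. So if $g_t$ is predictable and $0\le\Phi\le B$ on $\mathcal A_R$, then
$$\mathbb E\,\mu^*\Big(\sum_t\epsilon_tg_t\Big)=\sum_t\mathbb E\,\Delta_t(g_t),\qquad\sum_t\mathbb E\sqrt{\operatorname{gap}_t\Phi}\le\sqrt{BT}.\tag{2}$$

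### 4.3. Upper bounds for even arity

Let $r=2h$. Split the scope of a payoff into halves $A,B$, and view the payoff as a matrix $p(\alpha,\beta)$ indexed by their labelings. It has *spread* at most $\kappa$ if every row and column has Euclidean norm at most $\kappa$. Every payoff has spread at most $k^{h/2}$.

Let $y_j$ be the vector of indicator functions $\mathbf 1_\sigma$, indexed by pairs $(S,\sigma)$ in which $S$ is a multiset of $jh$ items and $\sigma$ labels the distinct items of $S$. Define
$$M_j(\nu)=\nu(y_jy_j^\top),\qquad\Phi_j(\nu)=\operatorname{tr}M_j(\nu)^{1/2}.$$
The function $\Phi_j$ is concave on functionals positive at level $jh$. Since $\operatorname{tr}M^{1/2}\le\sum_u\sqrt{M_{uu}}$,
$$\Phi_j(\mu)\le\binom{n+jh-1}{jh}k^{jh/2}\qquad\text{for }\mu\in\mathcal A_{jh}.\tag{3}$$
Negative powers of a singular matrix are taken on its range.

**Lemma 5** *Let $\nu\pm\Delta$ be positive at level $(j+1)h$, let $P\succeq M_j(\nu)$, and let $p$ have spread at most $\kappa$. Then*
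$$\Delta\big(p\cdot y_j^\top P^{-1/2}y_j\big)^2\le24\,\kappa\,\operatorname{tr}(P^{1/2})\,\operatorname{gap}\Phi_{j+1}.$$

**Proof** Let $Y_\alpha$ send the basis vector $(S,\sigma)$ to $(S+A,\sigma\cup\alpha)$ if the two labelings are consistent, and to zero otherwise. The $Y_\alpha$ are contractions with mutually orthogonal ranges, and $Y_\alpha^\top y_{j+1}=\mathbf 1_\alpha y_j$. Define $Y_\beta$ in the same way from $B$. Put
$$Q=P^{-1/2},\quad M=M_{j+1}(\nu),\quad E=M_{j+1}(\Delta),\quad W_\beta=\sum_\alpha p(\alpha,\beta)Y_\alpha,\quad G=\sum_\beta W_\beta QY_\beta^\top.$$
The left side of the lemma is $\langle G,E\rangle^2$.

Indicators of different labelings of $A$ have product zero, so
$$W_\beta^\top MW_\beta=\sum_\alpha p(\alpha,\beta)^2M_j(\mathbf 1_\alpha\nu)\preceq P.$$
Since $\|W_\beta\|\le\kappa$, it follows that $(W_\beta^\top M^{1/2}W_\beta)^2\preceq\kappa^2P$. The square root is operator monotone, so $W_\beta^\top M^{1/2}W_\beta\preceq\kappa P^{1/2}$. Also $Y_\beta^\top MY_{\beta'}=\mathbf 1[\beta=\beta']M_j(\mathbf 1_\beta\nu)$. Therefore
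$$\operatorname{tr}(GMG^\top M^{1/2})=\sum_\beta\operatorname{tr}\big(QM_j(\mathbf 1_\beta\nu)Q\,W_\beta^\top M^{1/2}W_\beta\big)\le\kappa\operatorname{tr}(QPQP^{1/2})=\kappa\operatorname{tr}P^{1/2}.$$
By symmetry, the same bound holds with $G^\top$ in place of $G$.

Let $\phi(s)=\operatorname{tr}(M+sE)^{1/2}$. For $|s|<1$, the matrix $M+sE$ has the same range as $M$, and this range contains that of $E$. In an eigenbasis of $M+sE$ on this range, with eigenvalues $\lambda_u$,
$$-\phi''(s)=\sum_{u,v}\frac{E_{uv}^2}{2(\lambda_u\sqrt{\lambda_v}+\lambda_v\sqrt{\lambda_u})}.$$
Cauchy–Schwarz and $M+sE\preceq2M$ give
$$\langle G,E\rangle^2\le-2\phi''(s)\sum_{u,v}G_{uv}^2(\lambda_u\sqrt{\lambda_v}+\lambda_v\sqrt{\lambda_u})\le-12\,\phi''(s)\,\kappa\operatorname{tr}P^{1/2}.$$
Finally, the gap is at least $\frac12\inf_{|s|<1}(-\phi''(s))$. ■

Take $j=0$ and $P=1$, and use (2) and (3). For payoffs of spread at most $\kappa$, this gives
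$$\mathbb E\,\mathrm{val}_r(F_T)\le\sqrt{24\,\kappa\,n^hk^{h/2}\,T}.\tag{4}$$

Next we turn a bound at one level into a better bound at a higher level. Fix $R\ge r$, an even integer $m\ge2$, a number $\Lambda\ge3m$, and $\theta\in(0,1]$. Put $\gamma=m/\Lambda$, $\kappa=k^{h/2}$ and $R'=R+2mr$. For $F$ of degree at most $r$ with $\|F\|_R\le\Lambda$, define
$$w=1+\frac F{2\Lambda},\qquad U(F)=\max_{\mu\in\mathcal A_{R'}}\sum_{j=0}^m\theta^j\,\Phi_j(w^{m-j}\mu).$$

To see that this is well defined, let $u=w-\frac12$, $\mu\in\mathcal A_{R'}$ and $\deg f\le mr$. Then $\mu(u^if^2)\ge0$ for $0\le i\le m$, by positivity for even $i$ and by (1) for odd $i$. Both $w^i$ and $2w^{i+1}-w^i$ are polynomials in $u$ with nonnegative coefficients. Hence
$$0\le\mu(w^if^2)\le2\mu(w^{i+1}f^2)\qquad(0\le i<m).\tag{5}$$

**Lemma 6** *If $\|F\|_R\le\Lambda-1$ and $p$ is a payoff, then*
$$\tfrac12U(F+p)+\tfrac12U(F-p)\le(1+4\gamma^2\kappa/\theta)\,U(F).$$

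**Proof** Let $\mu_\pm$ attain $U(F\pm p)$, let $\mu$ be their average, and let $w_\pm=w\pm p/(2\Lambda)$. Define
$$\nu_j\pm\Delta_j=w_\pm^{m-j}\mu_\pm,\qquad\bar P_j=M_j(\nu_j),\qquad P_j=M_j(w^{m-j}\mu).$$
Let $g_j\ge0$ be the gap of $\Phi_j$ at $\nu_j\pm\Delta_j$. The left side of the lemma equals $\sum_j\theta^j(\operatorname{tr}\bar P_j^{1/2}-g_j)$, and $\bar P_m=P_m$.

For $j<m$, expand $w^{m-j}=(w_\pm\mp p/(2\Lambda))^{m-j}$ under $\mu_\pm$ and average. This gives $P_j=\bar P_j+\sum_{s\ge1}E_s$, where $E_s$ collects the terms containing $p^s$. In particular,
$$E_1=-\frac{m-j}{2\Lambda}M_j(p\Delta_{j+1}).$$
The functions $1\pm p^s$ are squares of functions of degree at most $r$, and $jh+r\le mr$. So (5) gives
$$\pm E_s\preceq\binom{m-j}s(2\Lambda)^{-s}2^s\bar P_j\preceq\frac{\gamma^s}{s!}\bar P_j.$$
Since $\gamma\le1/3$, we obtain $\bar P_j\preceq2P_j$, and then $\bar P_j\preceq(1+2\gamma^2)P_j-E_1$. By concavity,
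$$\operatorname{tr}\bar P_j^{1/2}\le\tfrac12\operatorname{tr}P_j^{1/2}+\tfrac12\operatorname{tr}(P_j^{-1/2}\bar P_j)\le(1+\gamma^2)\operatorname{tr}P_j^{1/2}+\frac\gamma4\left|\Delta_{j+1}\big(p\cdot y_j^\top P_j^{-1/2}y_j\big)\right|.$$

By (5) again, $M_j(\nu_{j+1})\preceq2\bar P_j\preceq4P_j$. Lemma 5 with $P=4P_j$ therefore bounds the last term by
$$\gamma\sqrt{12\kappa\operatorname{tr}(P_j^{1/2})\,g_{j+1}}\le\theta g_{j+1}+\frac{3\gamma^2\kappa}\theta\operatorname{tr}P_j^{1/2}.$$
Multiply by $\theta^j$ and sum over $j$. The terms $\theta^{j+1}g_{j+1}$ cancel, and $\sum_j\theta^j\operatorname{tr}P_j^{1/2}\le U(F)$. ■

**Proposition 7** *For $r=2h$ and $r\le R\le n$, we have $\rho_R(T)\le C\sqrt{R(nk/R)^hT}$.*

**Proof** Let $K=100\cdot2^h$. For powers of two $\ell\le n$, put
$$S_\ell=\sqrt{\ell(2nk/\ell)^hT},\qquad R_1=r,\qquad R_\ell=R_{\ell/2}+2rK\ell.$$
Since $\ell\le R_\ell\le4rK\ell$, it suffices to prove $\rho_{R_\ell}(T)\le96S_\ell$. For $\ell=1$ this follows from (4).

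For the inductive step, take
$$R=R_{\ell/2},\qquad m=K\ell,\qquad\Lambda=KS_\ell,\qquad\theta=\big(\ell/(2n\sqrt k)\big)^h.$$
Then $R'=R_\ell$, $\gamma=\ell/S_\ell$ and $\gamma^2\kappa T/\theta=\ell$. If $\gamma>1/3$, then $T\le S_\ell^2/\ell<3S_\ell$ and we are done. So assume $\gamma\le1/3$.

Let $\tau$ be the first time at which $\|F_t\|_R>\Lambda-1$, or $T$ if there is none. Then $\|F_\tau\|_R\le\Lambda$. By induction, $\Lambda-1\ge\rho_R(T)+2\sqrt T$. Lemma 4(a) for $\pm F$ and the maximal form of Azuma's inequality give
$$\Pr[\tau<T]\le2e^{-2}<\tfrac12.$$

By (3),
$$U(0)\le\sum_{i\ge0}\binom{n+i-1}i\Big(\frac\ell{2n}\Big)^i=\Big(1-\frac\ell{2n}\Big)^{-n}\le e^\ell.$$
Lemma 6 then gives $\mathbb E\,U(F_\tau)\le e^{5\ell}$.

The term $j=0$ shows that $U(F)\ge\mu(w^m)^{1/2}\ge\mu(w)^{m/2}$ for every $\mu\in\mathcal A_{R'}$. The second inequality holds because $w^m$ minus any of its tangent lines is a nonnegative polynomial in $w$, and hence a sum of squares. Since $\log(1+x)\ge x/2$ on $[0,1]$, we get
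$$\exp\big(\gamma\,\mathrm{val}_{R'}(F)/8\big)\le1+U(F).$$
By Jensen's inequality, $\mathbb E\,\mathrm{val}_{R'}(F_\tau)\le48\ell/\gamma=48S_\ell$.

Given the history up to $\tau<T$, the remainder $F_T-F_\tau$ has expected $\mathrm{val}_{R'}$ at most $\rho_{R'}(T)$. Thus $\rho_{R'}(T)\le48S_\ell+\frac12\rho_{R'}(T)$, which completes the induction. ■

For $k\le n/R$ we have $R(nk/R)^h\le2D(R)$. This proves the upper bound of Theorem 1 for even $r$ in that range.

### 4.4. Upper bounds for many labels

Write $N=n/R$. We first treat pairs, and then induct on the arity.

**Proposition 8** *For $r=2$ and $k\ge N$, we have $\rho_R(T)\le C\sqrt{nN\log(1+k/N)\,T}$.*

**Proof** Put $s=R-2$ and $K=N^2/k$. Let $H_I(\mu)$ be the entropy of the marginal of $\mu$ on $I$. For $|I|=s+1$ and $b\notin I$, define
$$\Psi_{I,b}(\mu)=\sum u\log\Big(1+\frac v{Ku}\Big).$$
The sum is over labelings of $I\cup\{b\}$. Here $u$ is the probability of the labeling, $v$ is the probability of its restriction to $I$, and terms with $u=0$ vanish. By Jensen's inequality, $0\le\Psi_{I,b}\le\log(1+k/K)$. Call a labeling *light at $b$* if $Ku\le v$.

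Suppose $\mu\pm\Delta\in\mathcal A_R$, and let $\dot u,\dot v$ be the corresponding values of $\Delta$. Along the segment $\mu+x\Delta$, a summand has second derivative
$$-\frac{(\dot uv-u\dot v)^2}{u_x(Ku_x+v_x)^2},\qquad u_x=u+x\dot u\le2u,\quad v_x=v+x\dot v\le2v.$$
So every summand is concave, and a light one with $u>0$ has gap at least $(\dot u-u\dot v/v)^2/(64u)$. If $u=0$ then $\dot u=0$.

Let $g$ be bounded by $1$ in absolute value and supported on light labelings. Write $\dot u=(\dot u-u\dot v/v)+u\dot v/v$. Applying Cauchy–Schwarz to the first part and Pinsker's inequality to the second gives
$$|\Delta(g)|\le8\sqrt{\operatorname{gap}\Psi_{I,b}}+\sqrt{2\operatorname{gap}H_I}.\tag{6}$$

Now take the martingale $\mu_t$ from (2), and fix a set $S$ of size $s$. Let $\{a,b\}$ be the scope of $p_t$. We define a function $g_t^S$ as follows.

- If the scope meets $S$, put $g_t^S=0$. Then $p_t$ depends only on $I=S\cup\{a\}$ or only on $I=S\cup\{b\}$, and $|\Delta_t(p_t)|\le\sqrt{2\operatorname{gap}_tH_I}$.
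- Otherwise, let $g_t^S$ equal $p_t$ on the labelings of $S\cup\{a,b\}$ that are light at neither $a$ nor $b$ under $\mu_{t-1}$, and zero elsewhere. Then $p_t-g_t^S$ is a sum of two functions covered by (6).

Once the labels of $S$ are fixed, $g_t^S$ has at most $K$ nonzero entries in each row and column, and so has spread at most $\sqrt K$. By (2), (4) and Lemma 4(b),
$$\sum_t\mathbb E\,\Delta_t(g_t^S)\le\sqrt{24nNT}+\sqrt{2Ts\log k}.\tag{7}$$

To bound the rest, average over a uniformly random $S$. For fixed $a$ the map $S\mapsto S\cup\{a\}$ is injective, and all gaps are nonnegative. Hence
$$\mathbb E_S\,\Delta_t(p_t-g_t^S)\le16\sqrt{\operatorname{gap}_t\Psi}+2\sqrt{2\operatorname{gap}_tH},$$
where
$$\Psi=\binom ns^{-1}\sum_{|I|=s+1}\sum_{b\notin I}\Psi_{I,b}\le\frac{n^2}{s+1}\log\Big(1+\frac{k^2}{N^2}\Big),\qquad H=\binom ns^{-1}\sum_{|I|\in\{s,s+1\}}H_I\le n\log k.$$
Sum over $t$ using (2), and add (7). The proposition follows because $s+1\ge R/2$, $k\ge N$ and $\log k\le N\log(1+k/N)$. ■

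**Proof of the upper bounds in Theorem 1** Propositions 7 and 8 settle $r=2$, and also even $r$ with $k\le N$. For the other cases we induct on $r\ge3$. Let $\rho'$ and $D'$ refer to arity $r-1$.

Put $s=\lfloor R/r\rfloor$, so that $R-s\ge\max\{r-1,R/2\}$. Partition the items into $B=\lceil n/s\rceil\le CN$ blocks of size at most $s$. If $T<B$, then $T\le\sqrt{nT}\le C\sqrt{D(R)T}$ and we are done. So assume $T\ge B$, and let $T'=\lceil T/B\rceil$.

Assign each time step to the first block that meets its scope. Cut the steps of each block into consecutive groups of size $T'$, the last of which may be shorter. At most $2B$ groups are opened, and whether a group opens at time $t$ is predictable. Fixing the labels of a block turns the payoffs of its groups into payoffs of arity $r-1$. Apply Lemma 4(b) to each group, conditionally on the history when it opens. Since $\mathrm{val}_R$ is subadditive,
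$$\rho_R(T)\le2B\left(\rho'_{R-s}(T')+\sqrt{2T's\log k}\right).$$

In the cases that remain, either $r-1$ is even or $n/(k(R-s))\le2$. So by induction $\rho'_{R-s}(T')\le C\sqrt{D'(R)T'}$. Also $s\log k\le D'(R)$. With $y=k/N$, we conclude that
$$\rho_R(T)\le C\sqrt{ND'(R)T},\qquad ND'(R)=RN^r\log\big(1+y^{(r-1)/2}\big).$$
The last quantity is at most $D(R)$ when $y\ge1$, and at most $2D(R)/\sqrt y$ when $y<1$. Together with $\rho_R(T)\le T$, this gives both upper bounds. ■
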